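# Cube packing with perfect conflict graphs has approximation threshold Θ(log d) unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bin packing with conflicts in which the items and the bins are $d$-dimensional cubes, for a fixed $d$. If there are no conflicts, the problem has an asymptotic approximation scheme in every dimension. If there are no sizes, it is graph coloring, which is solvable in polynomial time on perfect graphs.

We show that the combination of these two tractable problems is much harder. There is a constant $c>0$ such that for every sufficiently large fixed $d$, no polynomial time algorithm for perfect conflict graphs has approximation ratio $c\ln d$, unless $P=NP$. This holds for both the absolute and the asymptotic ratio, and already for co-comparability graphs. We also give a $(\ln d+24)$-approximation for perfect graphs, for every fixed $d\ge2$. Thus, unless $P=NP$, the best possible ratio is $\Theta(\log d)$.

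## 1 Introduction

In a packing problem with conflicts, two things limit what a bin can hold. The items must fit, and certain pairs of items must be kept apart. Since the second requirement alone is graph coloring, such problems are studied on graphs that can be colored optimally, most notably perfect graphs. The basic question is how much is lost when the two requirements are imposed together. Epstein, Levin and van Stee [9] initiated the study of this question for geometric items, and showed that for squares the loss is at most a constant factor. We determine, up to a constant factor, how it depends on the dimension.

The problem is the following. The dimension $d$ is a constant. An input consists of cubes $V=\{1,\dots,n\}$ with rational sides in $[0,1]$, and a conflict graph $G=(V,E)$. A set of items may share a bin if it is independent in $G$ and its cubes can be placed in $[0,1]^d$, parallel to the axes, with disjoint interiors. All items must be packed, using as few bins as possible.

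We write $\mathcal A(I)$ for the number of bins used by algorithm $\mathcal A$ on input $I$, and $\mathrm{OPT}(I)$, or just OPT, for the minimum. The *absolute* approximation ratio of $\mathcal A$ is the supremum of $\mathcal A(I)/\mathrm{OPT}(I)$. The *asymptotic* ratio is the limit, as $m\to\infty$, of this supremum over inputs with $\mathrm{OPT}(I)\ge m$. It never exceeds the absolute ratio. We use the notation $[m]=\{1,\dots,m\}$.

**One-dimensional packing with conflicts.** For perfect graphs, Jansen and Öhring [14] obtained the ratio 2.7 by packing each class of an optimal coloring separately. Epstein and Levin [8] improved this to 2.5, and Doron-Arad and Shachnai [6] to 2.445. The latter paper also shows that, unless $P=NP$, there is no asymptotic approximation scheme for bipartite or split graphs.

**Square packing with conflicts.** The paper [9] gives a $(2+\varepsilon)$-approximation for bipartite graphs and a 3.2744-approximation for perfect graphs. Its lower bound of 2 on the absolute ratio is inherited from square packing without conflicts [18]. As observed there, this bound does not apply to the asymptotic ratio.

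**Cube packing without conflicts.** Bansal et al. [3] gave an asymptotic approximation scheme for every fixed $d$. Applying it to each side of a bipartite conflict graph gives the asymptotic ratio $2+\varepsilon$ in every dimension. For online bounded space algorithms the best ratio is $\Theta(d/\log d)$, by results of Epstein and van Stee [10] and Kohayakawa, Miyazawa and Wakabayashi [15].

**Hardness that grows with the dimension.** Sandeep [20] proved an $\Omega(\log d)$ lower bound for vector packing in fixed dimension, using set cover. Ray and Sandeep [19] encoded graph coloring by boxes, with $d$ part of the input. Both reductions store information in the $d$ different sizes of an item, whereas a cube has only one size. To our knowledge, no lower bound that grows with $d$ was known for cubes with a perfect conflict graph.

**Our results.** Our main result, Theorem 1, is that for perfect conflict graphs and sufficiently large fixed $d$, the ratio $c\ln d$ cannot be achieved unless $P=NP$, even asymptotically. The graphs we construct are co-comparability graphs. That is, the items form a partially ordered set, and two items conflict if they are incomparable. These graphs are perfect by Dilworth's theorem. Theorem 2 gives a matching ratio of $\ln d+24$ for every fixed $d\ge2$. Like the algorithms of [9], its algorithm needs nothing from the graph except a minimum coloring.

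The lower bound is a reduction from set cover. The natural way to represent a set is by a chain in the partial order. However, transitivity then creates many unwanted chains, which switch from one set to another at a common element. The graph cannot exclude them, so the geometry has to.

For this we construct families of cubes, called *windows*, with sides slightly below $1/p$ for primes $p$. All the sizes of one window can be interleaved in a bin. Sizes from different windows obstruct each other, which we prove using the equidistribution of modular inverses. We then arrange that a chain which follows one set meets few windows, while a chain which switches often meets too many.

Several ingredients have precedents. Interleaving grids of different sizes is the idea behind the lower bounds of [10, 15], and Lemma 4 is a variant of it. Lemma 6 rescales a packing in the spirit of the conservative scales of Fekete and Schepers [11]. The number theory is due to Ingham [13] and to Duke, Friedlander and Iwaniec [7]; see [4] for earlier equidistribution results derived from the latter. The set cover instance is enlarged by a kind of random lift [1]. The algorithm follows the two-phase method of [5, 2] and uses the harmonic partition of [17].

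## 2 Hardness for perfect graphs

This section is devoted to the proof of the following theorem.

**Theorem 1** *There are constants $c>0$ and $d_0$ with the following property. For every fixed $d\ge d_0$, unless $P=NP$, every polynomial time algorithm for $d$-dimensional cube packing with conflicts has asymptotic (and hence absolute) approximation ratio greater than $c\ln d$. This holds even if the conflict graph is a co-comparability graph.*

Section 2.1 lists the known results that we use. In Section 2.2 we define the windows and analyze which cubes can share a bin. Section 2.3 summarizes this analysis in one lemma, which is all the geometry needed afterwards. In Section 2.4 we choose a family of permutations, and Section 2.5 contains the reduction.

### 2.1 Known results

A set cover instance is *$\Delta$-bounded* if every set has at most $\Delta$ elements, and every element belongs to at least one and at most $\Delta$ sets. We denote the size of a minimum cover by $\sigma$.

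**Lemma 1 (Trevisan [21]; see also Sandeep [20, Appendix A])** *There is a constant $c_0>0$ such that for every sufficiently large $\Delta$, it is NP-hard to compute, for a $\Delta$-bounded instance, a number between $\sigma$ and $c_0\sigma\ln\Delta$.*

In [20] the sets have size at most $k$, each element lies in $k^{O(1)}$ sets, and the gap is $\Omega(\log k)$. Taking $\Delta=k^{O(1)}$ gives the form above.

**Lemma 2 (Ingham [13])** *For $x^{2/3}\le h\le x$, the number of primes in $[x,x+h)$ is $(1+o(1))h/\ln x$ as $x\to\infty$.*

For coprime $p$ and $q$, let $\bar q\in[p-1]$ denote the inverse of $q$ modulo $p$.

**Lemma 3 (Duke, Friedlander & Iwaniec [7]; see also [4, (1.1)])** *For every $\eta>0$ there is a constant $C_\eta$ such that for every integer $h\ge1$ and all complex sequences $u,v$ supported on the integers in $(K,2K]$,*
$$\Big|\sum_{\gcd(p,q)=1}u_pv_q\exp(2\pi i\,h\bar q/p)\Big|\le C_\eta\,\|u\|_2\|v\|_2\,(h+K^2)^{3/8}K^{11/48+\eta}.$$

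### 2.2 Windows

In this section and the next, $N$ is an integer larger than a suitable absolute constant, and
$$K=N^{1000},\qquad \ell=K/N^2,\qquad d\ge K^8 .$$
For $w\in[N]$, let $K_w=K+10(w-1)\ell$. *Window $w$* is the set of primes in $[K_w,K_w+\ell)$. These intervals lie in $[K,1.1K]$, and by Lemma 2 every window has at least $K/N^3$ primes. For a prime $p$ in window $w$, define
$$\delta_p=\frac1{K_w^2},\qquad s_p=\frac{1-\delta_p}{p}.$$
A *$p$-cube* is a cube of side $s_p$. Thus $p$ of these cubes fit in a row, leaving a gap of $\delta_p\le K^{-2}$. We regard cubes as open sets.

We first show that the primes of one window hardly interfere with each other.

**Lemma 4** *Let $D\in[N]$. For every window, there is a packing of the box $[0,1]^{d-1}\times[0,1/D]$ that contains at least $p^d/(4D)$ $p$-cubes for every prime $p$ of the window.*

**Proof** For each pair $p<q$ of primes of the window, reserve $K^5$ of the first $d-1$ coordinates. Since there are at most $K^2$ pairs, the reserved sets can be taken disjoint.

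For each prime $p$, place a grid of $p$-cubes. In each of the first $d-1$ coordinates it consists of $p$ consecutive intervals of length $s_p$. These intervals end at 1 if the coordinate is reserved for a pair whose larger prime is $p$, and they start at 0 otherwise. In the last coordinate the grid has $\lfloor p/D\rfloor\ge p/(2D)$ intervals. The grids overlap, so we delete some cubes.

Consider a pair $p<q$. Let $a=\bar q$ and $b=(pq+1-aq)/p$. Then $b\in[q-1]$ and $a/p+b/q=1+1/(pq)$. Since $\delta_p=\delta_q\ge1/(pq)$,
$$as_p+bs_q=(1-\delta_p)\Big(1+\frac1{pq}\Big)\le1 .$$
So in a coordinate reserved for the pair, the first $a$ intervals of grid $p$ are disjoint from the last $b$ intervals of grid $q$.

Delete a $p$-cube if it uses one of the first $a$ intervals in at most $(\frac ap-\frac1{2pq})K^5$ of these coordinates. Delete a $q$-cube if it uses one of the last $b$ intervals in at most $(\frac bq-\frac1{2pq})K^5$ of them. For a surviving $p$-cube and a surviving $q$-cube, the two counts add up to more than $K^5$. Hence some coordinate is counted for both, and it separates them.

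By Hoeffding's inequality, one pair deletes a fraction of at most $\exp(-K^5/(2p^2q^2))\le\exp(-K/3)$ of each of its two grids. A prime belongs to fewer than $K$ pairs, so at least half of every grid survives. □

The proof relied on a row of cubes that fits in the bin, but would not fit if the sides were exactly $1/p$ and $1/q$. We now consider pairs that have no such row.

**Definition 1** *Primes $p$ and $q$ of the windows* clash *if for all integers $a,b\ge0$, the inequality $as_p+bs_q\le1$ implies $a/p+b/q\le1$.*

Every prime clashes with itself, since $(p+1)s_p>1$.

**Lemma 5** *Let $X$ and $Y$ be subsets of two different windows, with $|X|,|Y|\ge K^{0.99}$. Then some $p\in X$ clashes with some $q\in Y$.*

**Proof** Let $x$ and $y$ be the values $K_w$ of the windows of $X$ and $Y$. By symmetry we may assume $x<y$, so $y-x\ge10\ell$.

Apply Lemma 3 to the indicator functions of $X$ and $Y$, with $\eta=0.0008$. For every fixed $h\ge1$, the average of $\exp(2\pi i\,h\bar q/p)$ over $X\times Y$ is $O(K^{47/48+\eta-0.99})=O(K^{-0.01})$. By the Erdős–Turán inequality [16, Chapter 2], the discrepancy of the numbers $\bar q/p$ tends to zero as $N$ grows, uniformly in $X$ and $Y$. So there are $p\in X$ and $q\in Y$ with $\bar q/p\le1/4$. We show that they clash.

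Let $a,b\ge0$ be integers, and put $\alpha=a/p$ and $\beta=b/q$. Suppose that $\alpha+\beta>1$, so $\alpha+\beta=1+j/(pq)$ for an integer $j\ge1$. We need $as_p+bs_q>1$, which is equivalent to
$$\frac\alpha{x^2}+\frac\beta{y^2}<\frac j{pq}.\tag{1}$$

*Case 1: $j\ge2$.* The left side of (1) is at most $(1+j/K^2)/K^2$, and the right side is at least $j/(1.21K^2)$. So (1) holds.

*Case 2: $j=1$.* Here $aq+bp=pq+1$, so $a\le p$ and $aq\equiv1\pmod p$. Therefore $a=\bar q$ and $\alpha\le1/4$. As $x<y$, the left side of (1) is at most
$$\frac1{4x^2}+\frac3{4y^2}+\frac1{K^4}=\frac1{xy}-\frac{(y-x)(3x-y)}{4x^2y^2}+\frac1{K^4}\le\frac1{xy}-\frac{3\ell}{K^3}+\frac1{K^4},$$
where we used $K\le x,y\le1.1K$. The right side is at least
$$\frac1{(x+\ell)(y+\ell)}\ge\frac1{xy}-\frac{2\ell}{K^3}.$$
So (1) holds again. □

The next lemma turns clashes into a restriction on arbitrary packings, whose cubes need not lie on grids.

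**Lemma 6** *Consider a packed bin that contains $\rho_p\,p^d$ $p$-cubes for each prime $p$ of the windows. There are open sets $U_p\subseteq[0,1]^d$ with $\mathrm{vol}(U_p)\ge\rho_p^4$, such that $U_p\cap U_q=\emptyset$ whenever $p\ne q$ and $p,q$ clash.*

**Proof** The projection of a $p$-cube on a coordinate is an interval $(x,x+s_p)$ with $0\le x\le(p-1)s_p+\delta_p$. Call it *aligned with index $j$* if $js_p\le x\le js_p+\delta_p$, where $j\in\{0,\dots,p-1\}$.

The *shadow* of such an interval is $(j/p,(j+1)/p)$. Its endpoints are within $\delta_p\le K^{-2}$ of the original ones. The shadow of an interval that is not aligned is $(x+K^{-2},\,x+s_p-K^{-2})$. The shadow of a cube is the product of the shadows of its projections. Let $U_p$ be the union of the shadows of all $p$-cubes.

Consider a $p$-cube and another cube, a $q$-cube, where $p$ and $q$ clash (possibly $p=q$). We show that their shadows are disjoint. In some coordinate the projections $(x,x+s_p)$ and $(x',x'+s_q)$ are disjoint, say $x+s_p\le x'$. If one of them is not aligned, it shrinks by $K^{-2}$ at each end, while the other grows by at most $K^{-2}$ at each end. So the shadows are disjoint. If both are aligned, with indices $j$ and $j'$, then
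$$(j+1)s_p\le x+s_p\le x'\le j's_q+\delta_q=1-(q-j')s_q .$$
By Definition 1, $(j+1)/p\le j'/q$, so the shadows are disjoint in this case too.

It remains to bound $\mathrm{vol}(U_p)$, where we may assume $\rho_p>0$. For the $i$th $p$-cube, let $f_i$ be the number of projections that are not aligned, and let $\theta_i=(1-1/p)^{-f_i}$. The shadow of such a projection has length
$$s_p-\frac2{K^2}\ge\frac1p\Big(1-\frac{2.5}p\Big)\ge\frac1p\Big(1-\frac1p\Big)^3 .$$
Since the shadows of the $p$-cubes are disjoint,
$$\mathrm{vol}(U_p)\ge p^{-d}\sum_i\theta_i^{-3}.\tag{2}$$

To bound the numbers $\theta_i$, define a probability measure $\mu$ on $[0,1]$. For $j=0,\dots,p-1$, it has an atom of size $\frac{j}{p(p-1)}$ at $js_p+\delta_p+\eta$, and an atom of size $\frac{p-1-j}{p(p-1)}$ at $(j+1)s_p-\eta$. Here $\eta>0$ is sufficiently small for the finitely many cubes in the bin.

An aligned projection with index $j$ contains both atoms of $j$, so its measure is at least $1/p$. Any other projection satisfies $js_p+\delta_p<x<(j+1)s_p$ for some $j\le p-2$. It contains the second atom of $j$ and the first atom of $j+1$, so its measure is at least $1/(p-1)$. Hence the $i$th cube has measure at least $p^{-d}\theta_i$ under the product measure $\mu^d$.

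The cubes are disjoint, so $p^{-d}\sum_i\theta_i\le1$. That is, the average of the $\theta_i$ is at most $1/\rho_p$. By convexity, the right side of (2) is at least $\rho_p\cdot\rho_p^3$. □

### 2.3 Packets

Fix $0<\varepsilon\le1$ and a positive integer $D$ with $4D/\varepsilon\le N$. In every window, choose $N$ disjoint groups of $K/N^4$ primes each. For $w,t\in[N]$, the *packet* $P(w,t)$ consists of $\lceil p^d/(4D)\rceil$ $p$-cubes for every prime $p$ in the $t$th group of window $w$.

A packet has *mass* 1. This mass is divided equally among its primes, and the part of each prime is divided equally among its cubes.

**Lemma 7** *Let $Q=2(4D/\varepsilon)^4$.*

1. *For any $w_1,\dots,w_D\in[N]$, not necessarily distinct, a single bin can hold one copy of $P(w_j,t)$ for every pair $(j,t)\in[D]\times[N]$.*
2. *Consider a bin packed with cubes from copies of packets. Call window $w$* heavy *if the bin contains mass at least $\varepsilon$ from one copy of some packet $P(w,t)$. Then at most $Q$ windows are heavy.*

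**Proof** For the first part, cut the bin into $D$ slabs along the last coordinate, and apply Lemma 4 to window $w_j$ in slab $j$.

For the second part, let $\gamma=(\varepsilon/(4D))^4\ge N^{-4}$, and take the sets $U_p$ of Lemma 6. Suppose that $w$ is heavy because of $P(w,t)$. The average of $\rho_p$ over the group of this packet is at least $\varepsilon/(4D)$. By convexity, the average of $\mathrm{vol}(U_p)$ over the group is at least $\gamma$.

Let $F_w$ be the set of points that lie in $U_p$ for at least a fraction $\gamma/2$ of the primes of the group. Then $\mathrm{vol}(F_w)\ge\gamma/2$. A point of $F_w$ lies in $U_p$ for at least $K/(2N^8)\ge K^{0.99}$ primes of window $w$.

If a point belonged to $F_w$ and $F_{w'}$ for two heavy windows, Lemma 5 would give clashing primes $p\ne q$ with $U_p\cap U_q\ne\emptyset$, contrary to Lemma 6. So the sets $F_w$ are disjoint, and there are at most $2/\gamma=Q$ of them. □

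### 2.4 A family of permutations

Let $\Delta$ be a sufficiently large integer. We fix the parameters
$$B=\Delta^2,\qquad\varepsilon=\frac1{6B},\qquad M=\frac{16\Delta^2}{\varepsilon^2},\qquad A=BM,\qquad D=A^2,$$
$$Q=2(4D/\varepsilon)^4,\qquad W=2AQ,\qquad T=DW,\qquad N=T.$$
All of them except $\varepsilon$ are integers, and so is $\varepsilon A$. Since $N=O(\Delta^{96})$, Lemma 7 applies in every dimension $d\ge\Delta^C$, where $C=10^6$.

A *label* is a sequence of $A$ windows from $[W]$. For $\Lambda\subseteq[W]$, a label is *$\Lambda$-rich* if at least $\varepsilon A$ of its entries belong to $\Lambda$. Let $Z$ be the set of all sequences $z=(z_1,\dots,z_A)$ of $A$ labels. Then $|Z|=W^D$, so $T\le|Z|\le2^T$.

The elements of $[T]$ are called *times*. They are divided into *blocks* of $A$ consecutive times, and $a(t)\in[A]$ denotes the position of $t$ in its block. The *color* of $t$ is its residue modulo $B$. Every block has $M$ times of each color.

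For every $t\in[T]$ and $i\in[\Delta]$, we will choose a permutation $\pi_{t,i}$ of $Z$ that leaves the label in position $a(t)$ unchanged.

A *walk* is given by $z^0\in Z$ and a pair $(i_t,j_t)\in[\Delta]^2$ for every time $t$. It determines the sequence
$$z^t=\pi_{t,j_t}^{-1}\big(\pi_{t,i_t}(z^{t-1})\big),\qquad t=1,\dots,T .$$
The *label of the walk at time $t$* is $z^{t-1}_{a(t)}$. Time $t$ is a *switch* if $i_t\ne j_t$. It is *late* if an earlier time of the same block is a switch.

**Lemma 8** *The permutations can be chosen so that the following hold.*

1. *For every walk and every $\Lambda\subseteq[W]$ with $|\Lambda|\le Q$, at most $\varepsilon T$ late times have a $\Lambda$-rich label.*
2. *Let $J$ be the set of the $M$ times of one color in one block. For all $Y_1,\dots,Y_\Delta\subseteq Z$,*
$$\sum_{t\in J}\Big|\bigcap_{i=1}^\Delta\pi_{t,i}(Y_i)\Big|\ \ge\ M|Z|\Big(\prod_{i=1}^\Delta\frac{|Y_i|}{|Z|}-\varepsilon\Big).\tag{3}$$

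**Proof** Choose the permutations independently, each uniformly among the allowed ones. We show that each property fails with probability less than $1/2$.

*Property 1.* Fix $z^0$, the pairs $(i_t,j_t)$ and $\Lambda$. If $t$ is not a switch, then $z^t=z^{t-1}$. If $t$ is a switch, then conditioned on the permutations of earlier times, $z^t$ is uniform among the elements of $Z$ that agree with $z^{t-1}$ in position $a(t)$. So the labels $z^{t'}_a$, where $t'$ is a switch and $a\ne a(t')$, are independent and uniform.

The label at a late time $t$ is $z^{t'}_{a(t)}$, where $t'$ is the last switch before $t$. This switch is in the block of $t$. Hence $a(t)\ne a(t')$, and different late times give different pairs $(t',a(t))$. The labels at the late times are therefore independent and uniform.

A uniform label is $\Lambda$-rich with probability at most
$$\binom A{\varepsilon A}\Big(\frac QW\Big)^{\varepsilon A}\le\Big(\frac{AQ}W\Big)^{\varepsilon A}=2^{-\varepsilon A}.$$
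Thus more than $\varepsilon T$ late times have a rich label with probability at most $2^T2^{-\varepsilon^2AT}$. The number of choices for the walk and for $\Lambda$ is at most $|Z|\Delta^{2T}2^W\le2^{(2\Delta+2)T}$. Since $\varepsilon^2A=16\Delta^4$, the union bound gives a probability less than $1/2$.

*Property 2.* Fix $J$ and the sets $Y_i$. Let $\mu_i=|Y_i|/|Z|$, and let $f_{i,a}(u)$ be the density of $Y_i$ in $\{z\in Z:z_a=u\}$. For $t\in J$, and with $u$ a uniform label,
$$\frac1{|Z|}\,\mathbb E\Big|\bigcap_i\pi_{t,i}(Y_i)\Big|=\mathbb E_u\prod_if_{i,a(t)}(u)\ge\prod_i\mu_i-\sum_i\mathbb E_u\big|f_{i,a(t)}(u)-\mu_i\big| .$$

The function $z\mapsto f_{i,a}(z_a)-\mu_i$ is the orthogonal projection of the indicator of $Y_i$ on the space of functions that have mean zero and depend only on $z_a$. These spaces are orthogonal for different $a$, so
$$\sum_a\mathbb E_u\big(f_{i,a}(u)-\mu_i\big)^2\le1 .$$
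The times in $J$ have distinct positions. By the Cauchy–Schwarz inequality, $\sum_{t\in J}\mathbb E_u|f_{i,a(t)}(u)-\mu_i|\le\sqrt M$. Since $\Delta/\sqrt M=\varepsilon/4$, the left side of (3) has expectation at least $M|Z|(\prod_i\mu_i-\varepsilon/4)$.

Now reveal the values of the $M\Delta$ relevant permutations one at a time. Transposing two values of a permutation changes the left side of (3) by at most 1. So we obtain a martingale with $M\Delta|Z|$ steps and differences at most 1. By Azuma's inequality, (3) fails with probability at most
$$\exp\Big(-\frac{(\varepsilon M|Z|/2)^2}{2M\Delta|Z|}\Big)=\exp(-2\Delta|Z|).$$
There are at most $T2^{\Delta|Z|}\le2^{(\Delta+1)|Z|}$ choices for $J$ and the sets $Y_i$. The union bound again gives a probability less than $1/2$. □

From now on we fix such permutations. They depend only on $\Delta$, and the packets depend only on $\Delta$ and $d$. Both are constants of the reduction, which is therefore deterministic.

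### 2.5 The reduction

Let $d\ge\Delta^C$, and let $(\Omega,\mathcal S)$ be a $\Delta$-bounded set cover instance. Each element shares a set with fewer than $B$ other elements. So we can greedily give each element one of the $B$ colors, in such a way that the elements of any one set have distinct colors. For each $e\in\Omega$, assign distinct numbers $i(e,S)\in[\Delta]$ to the sets $S$ that contain $e$.

**Nodes and lines.** A *node* is a triple $(t,e,y)$, where $t\in[T]$ and $e\in\Omega$ have the same color, and $y\in Z$. Its time is $t$ and its label is $y_{a(t)}$. For $S\in\mathcal S$ and $z\in Z$, the *line* $(S,z)$ passes through the nodes
$$\big(t,\,e,\,\pi_{t,i(e,S)}(z)\big),\qquad e\in S,\quad t\text{ of the same color as }e .$$
This line has at most one node at each time $t$, and the label of that node is $z_{a(t)}$. A node $(t,e,y)$ lies on exactly one line of the form $(S,z)$ for each set $S$ that contains $e$.

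Write $v\prec v'$ if there is a sequence of two or more nodes from $v$ to $v'$, with strictly increasing times, in which every two consecutive nodes lie on a common line. This is a strict partial order.

**Items and conflicts.** A node with time $t$ and label $(w_1,\dots,w_A)$ contributes $A$ new copies of packets, namely $P(w_1,t),\dots,P(w_A,t)$. Two cubes conflict if they belong to distinct nodes that are incomparable under $\prec$.

Ordering the cubes of each node linearly shows that the conflict graph is a co-comparability graph. The resulting input $I$ has $O(|\Omega|)$ items and can be built in polynomial time.

**Claim 1** $\mathrm{OPT}(I)\le|Z|\,\sigma$.

**Proof** The nodes of a line $(S,z)$ are pairwise comparable, so their cubes have no conflicts. List the $D=A^2$ windows that occur in $z$, with repetitions, as $w_1,\dots,w_D$. The line uses at most one packet $P(w_j,t)$ for each pair $(j,t)$. By Lemma 7, its cubes fit in one bin. The lines $(S,z)$ with $S$ in a minimum cover and $z\in Z$ pass through all the nodes. □

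**Claim 2** $\mathrm{OPT}(I)\ge|Z|\,\sigma/2$.

**Proof** Consider a valid packing with $m$ nonempty bins. We first associate a walk with each bin.

The nodes that have a cube in the bin form a chain. Extend it to a chain $v_1\prec\dots\prec v_r$ in which consecutive nodes lie on a common line. Choose lines $L_0,\dots,L_T$ so that $v_h$ lies on both $L_{t-1}$ and $L_t$ when $t$ is the time of $v_h$, and $L_t=L_{t-1}$ at all other times. Write $L_t=(S_t,z^t)$.

If the chain has a node $(t,e,y)$ at time $t$, put $i_t=i(e,S_{t-1})$ and $j_t=i(e,S_t)$. Then
$$\pi_{t,i_t}(z^{t-1})=y=\pi_{t,j_t}(z^t).$$
At the other times put $i_t=j_t=1$. This defines a walk whose sequence is $z^0,\dots,z^T$. Its switches are exactly the times with $L_t\ne L_{t-1}$, and at the time of $v_h$ its label is the label of $v_h$.

The *entry line* of the bin for a block is $L_{t-1}$, where $t$ is the first time of the block. If a node of the chain is not on the entry line for its block, then a switch precedes it in that block, so its time is late. Call a node *missed* if it lies on none of the entry lines of the $m$ bins for its block.

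We next bound the number of missed nodes. Define the *share* of a bin in a node to be the average, over the $A$ packets of the node, of the mass that the bin contains from that packet. For every node, the shares of all bins add up to 1.

Fix a bin, and let $\Lambda$ be the set of its heavy windows. By Lemma 7, $|\Lambda|\le Q$. Suppose that the label of a node is not $\Lambda$-rich. Then fewer than $\varepsilon A$ of its packets come from heavy windows, and the bin contains mass less than $\varepsilon$ from each of the others. So the share of the bin in this node is at most $2\varepsilon$.

The chain of the bin has at most $T$ nodes, with distinct times, and its missed nodes have late times. By Lemma 8, at most $\varepsilon T$ of these missed nodes have a $\Lambda$-rich label. Hence the total share of the bin in missed nodes is at most $3\varepsilon T$. Summing over the bins, there are at most $3\varepsilon Tm$ missed nodes. One of the $T/A$ blocks therefore has at most $3\varepsilon Am=Mm/2$ missed nodes. Fix such a block.

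For $S\in\mathcal S$, let $x_S$ be the fraction of $z\in Z$ such that $(S,z)$ is an entry line for this block. Every bin has one entry line, so
$$\sum_Sx_S\le\frac m{|Z|}.\tag{4}$$

Consider an element $e$. For each $S$ that contains $e$, let $Y_{i(e,S)}$ be the set of $z$ such that $(S,z)$ is not an entry line for the block. For the unused indices $i$, let $Y_i=Z$. A node $(t,e,y)$ of the block is missed exactly when $y\in\bigcap_i\pi_{t,i}(Y_i)$. By (3), there are at least $M|Z|(\prod_{S\ni e}(1-x_S)-\varepsilon)$ such nodes. Summing over $e$ gives
$$\sum_{e\in\Omega}\prod_{S\ni e}(1-x_S)\le\frac m{2|Z|}+\varepsilon|\Omega| .\tag{5}$$

Now pick each set $S$ independently with probability $x_S$, and add one set for each element that is left uncovered. The result is a cover. By (4) and (5), its expected size is at most $\frac{3m}{2|Z|}+\varepsilon|\Omega|$. Since $|\Omega|\le\Delta\sigma$ and $\varepsilon\Delta\le1/4$, we get $\sigma\le\frac{3m}{2|Z|}+\frac\sigma4$. Thus $m\ge|Z|\sigma/2$. □

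**Proof of Theorem 1** For large $d$, let $\Delta=\lfloor d^{1/C}\rfloor$. Suppose that a polynomial time algorithm $\mathcal A$ has asymptotic ratio $R$ on co-comparability graphs. Then there is a constant $m_0$ such that $\mathcal A(I)\le(R+1)\mathrm{OPT}(I)$ whenever $\mathrm{OPT}(I)\ge m_0$.

Given a $\Delta$-bounded set cover instance, we check by enumeration whether $\sigma<2m_0$, and if so we find $\sigma$ exactly. Otherwise we build $I$, which satisfies $\mathrm{OPT}(I)\ge m_0$ by Claim 2. By Claims 1 and 2,
$$\sigma\le\frac{2\mathcal A(I)}{|Z|}\le2(R+1)\sigma .$$
Unless $P=NP$, Lemma 1 implies $2(R+1)>c_0\ln\Delta$. The theorem follows with $c=c_0/(3C)$. □

## 3 An algorithm for perfect graphs

In this section $d\ge2$ is fixed. A cube of side $s>0$ has *type* $k=\lfloor1/s\rfloor$ and *weight* $k^{-d}$. Cubes of side 0 have weight 0. A cube is *large* if it has a type $k<d$, and *small* otherwise.

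### 3.1 Packing an independent set

**Lemma 9** *An independent set of total weight $w$ can be packed into at most $4w+8$ bins in polynomial time.*

**Proof** Let $w_k$ be the total weight of the cubes of type $k$. A column $[0,1/k]^2\times[0,1]^{d-2}$ holds $k^{d-2}$ such cubes, so $\lceil w_kk^2\rceil$ columns suffice for this type. The square bases of all the columns have total area at most $w+\sum_kk^{-2}<w+1.65$.

Round the side of each base up to a power of $1/2$. The total area is now less than $4w+6.6$. Squares with such sides can be packed into unit squares, in order of nonincreasing side, so that every unit square except the last is completely full. Cubes of side 0 can be added anywhere. □

### 3.2 The general algorithm

A cube of type $k$ has side greater than $1/(k+1)$, so it contains a point of $\{\frac1{k+1},\dots,\frac k{k+1}\}^d$ in its interior. A bin therefore holds at most $k^d$ cubes of type $k$.

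It follows that the large cubes of a bin have weight at most $d-1$, and that their number is bounded by a constant. Whether a constant number of cubes fit in a bin can be decided in polynomial time [3]. So we can list all the sets of large cubes that may share a bin.

**Algorithm Greedy Preprocessing (GP):**

1. Find a minimum coloring of $G$.
2. For each $g=0,1,\dots,\lceil n\ln d\rceil$, construct a packing as follows.

   (a) Repeat $g$ times: among the sets of unpacked large cubes that may share a bin, choose one of maximum weight and pack it into a new bin.

   (b) Pack the remaining cubes of each color class using Lemma 9.
3. Output the best packing found.

For perfect graphs, Step 1 takes polynomial time [12].

**Theorem 2** *For every fixed $d\ge2$, GP is a polynomial time algorithm for $d$-dimensional cube packing with a perfect conflict graph, and its absolute approximation ratio is at most $\ln d+24$. The same holds for any class of conflict graphs in which a minimum coloring can be found in polynomial time.*

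**Proof** Consider $g=\lceil\mathrm{OPT}\cdot\ln d\rceil$. The large cubes have total weight at most $(d-1)\mathrm{OPT}$. At every point of Step 2(a), the unpacked large cubes can be packed into OPT bins, so each repetition packs at least a fraction $1/\mathrm{OPT}$ of their weight. After $g$ repetitions, their weight is at most $(d-1)\mathrm{OPT}/d\le\mathrm{OPT}$.

A small cube of side $s>0$ and type $k\ge d$ has weight at most $(1+1/k)^ds^d\le2.72\,s^d$. Hence the small cubes have total weight at most $2.72\,\mathrm{OPT}$. The number of colors is at most OPT. By Lemma 9, the packing uses at most
$$\lceil\mathrm{OPT}\cdot\ln d\rceil+4\cdot3.72\,\mathrm{OPT}+8\,\mathrm{OPT}\le(\ln d+24)\,\mathrm{OPT}$$
bins. □

## 4 Conclusion

We have shown that, unless $P=NP$, the best ratio for cube packing with conflicts in fixed dimension $d$ is $\Theta(\log d)$. This holds under both the absolute and the asymptotic measure, for every class of graphs that contains the co-comparability graphs and can be colored optimally in polynomial time. In particular, perfect graphs differ from bipartite graphs, for which the asymptotic ratio $2+\varepsilon$ is attainable in every dimension.

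The constant $c$ that our proof gives is very small, and $d_0$ is very large. Our results do not improve the known bounds for squares. It would be interesting to know whether the threshold is $(1+o(1))\ln d$, and which other classes of perfect graphs admit a ratio that does not depend on $d$. Chordal graphs and comparability graphs are natural candidates.
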